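\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}
\title{A Short Proof of the Winning Rate Bound for $(n,k)$ Coset Monogamy Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $(n,k)$ Coset Monogamy Game, two separated players with finite-dimensional quantum systems try to recover the two labels of a coset state over a uniformly random $k$-dimensional subspace of $\F_2^n$. Schleppy and Soljanin bounded the winning rate at subspace rate $R\in[0,1]$ by $2^{-R^*/2}$, where $R^*=\min\{R,1-R\}$. We give a short, elementary proof of their theorem by showing that the winning probability is at most $\sqrt{2^{-k}+2^{k-n}}$ for all $0\le k\le n$. The proof uses no orthogonal permutations, no overlaps between pairs of subspaces, and no dilation of measurements. The only fact it needs about the random subspace is the probability that it contains a given vector. By a separate, longer argument based on strong subadditivity, we also show that the winning rate is exactly $2^{-R^*}$.
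\end{abstract}

\section{Introduction}
Many quantum cryptographic schemes protect classical data by encoding it in a basis that is disclosed only later. An adversary who has to divide the state between two parties before the disclosure cannot, in general, leave both of them able to read the data. Monogamy-of-entanglement games \cite{TFKW} measure this limitation by the probability that both parties answer correctly.

This paper concerns the game in which the basis consists of coset states $\ket{W_{x,z}}$, where $W\subseteq\F_2^n$ is a random subspace of dimension $k$. A measurement in the computational basis reveals $x$ modulo $W$, and a measurement in the Hadamard basis reveals $z$ modulo $W^\perp$. The state is split between Bob and Charlie, who then learn $W$. Bob must name the first coset, and Charlie the second.

For $k=n/2$, the game was introduced in \cite{CLLZ} with a view to unclonable decryption, and Culf and Vidick \cite{CV} proved that its winning probability decays exponentially. Schleppy and Soljanin \cite{SS} allowed every subspace rate $R=k/n$ and proved that the winning rate satisfies $\omega(R)\le 2^{-R^*/2}$, where $R^*=\min\{R,1-R\}$. Following the method of \cite{TFKW,CV}, they make the measurements projective, bound the overlap of the winning projections for each pair of subspaces, and combine the overlaps along mutually orthogonal permutations. To do so, they count subspaces by intersection dimension, construct the permutations from Petersen's 2-factor theorem, and estimate a sum of Gaussian binomial coefficients. Beigi and Tomamichel \cite{BT} recently obtained the same exponent for $k=n/2$ with a better prefactor. They retain the pairwise overlap estimate, generalize the permutation inequality, and use the eigenvalues of a matrix supported on pairs of complementary subspaces.

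Here we prove the theorem of \cite{SS}, for all $R$ and all finite-dimensional strategies, without any of these steps. The idea is to average over $W$ \emph{before} taking a norm. After averaging, the operator that tests Charlie's answer has off-diagonal blocks of norm at most $2^{-n}$ in the computational basis. It is therefore small on every set of $2^k$ strings. A correct answer from Bob confines the string to just such a set, and the theorem follows. As a supplement, we refine the argument to obtain $\omega(R)=2^{-R^*}$. To our knowledge, the exact rate was not previously known for any $0<R<1$.

Three routine steps of our proof come from \cite{TFKW,CLLZ,CV}: passing to the Choi state, discarding one player's test at a time, and monotonicity of overlaps. Products of the two players' averaged operators have also been estimated by Ananth, Ragavan, and Sahai \cite{ARS} in their analysis of unclonable encryption. A decision version of the coset game is treated in \cite{BCG}. Ideas borrowed for the exact rate are credited in Section~\ref{sec:exact}.

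Section~\ref{sec:prelim} fixes notation and proves the one lemma needed for the main theorem. Section~\ref{sec:def} recalls the game, and Section~\ref{sec:thm} completes the short proof. Section~\ref{sec:exact}, on which nothing earlier depends, determines the exact rate.

\section{Preliminaries and Notation}\label{sec:prelim}
We follow the notation of \cite{SS}. Let $n\ge1$ and $0\le k\le n$ be integers, and put
\[
 k^*=\min\{k,n-k\},\qquad \delta=2^{-k}+2^{k-n}\le 2\cdot2^{-k^*}.
\]
We write $\Gr_2(n,k)$ for the set of $k$-dimensional subspaces of $\F_2^n$ and $\E_W$ for the uniform average over it. By symmetry, all nonzero vectors are equally likely to lie in $W$, so
\begin{equation}\label{eq:member}
 \Pr_W[w\in W]=\frac{2^k-1}{2^n-1}\le 2^{k-n}\qquad(w\ne0).
\end{equation}

Let $W^\perp$ be the dual of $W$ under the dot product, and let $\CS(W)$ be a set of representatives of the cosets of $W$. Sums over $x$ and $z$ run over $\CS(W)$ and $\CS(W^\perp)$, respectively. The $2^n$ coset states of $W$ are the vectors
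\[
 \ket{W_{x,z}}=2^{-k/2}\sum_{w\in W}(-1)^{z\cdot w}\ket{x+w}
\]
in $\mcH_A=(\C^2)^{\otimes n}$. For $u,v\in\F_2^n$, the $(u,v)$ entry of $\proj{W_{x,z}}$ is
\begin{equation}\label{eq:entry}
 2^{-k}(-1)^{z\cdot(u+v)}\,\one[u,v\in x+W].
\end{equation}
For $S\subseteq\F_2^n$, let $\Pi_S=\sum_{u\in S}\proj{u}$. Summing \eqref{eq:entry} over $z$, that is, over the $2^k$ characters of $W$, gives
\begin{equation}\label{eq:coset}
 \sum_z\proj{W_{x,z}}=\Pi_{x+W}.
\end{equation}

All Hilbert spaces are finite-dimensional, and $\|\cdot\|$ is the operator norm or the Euclidean norm of a vector. We write $X\le Y$ if $Y-X$ is positive semidefinite. A POVM is a family of positive semidefinite operators with sum $\Id$. Operators act as the identity on tensor factors that are not displayed. For $X,Y\ge0$,
\begin{equation}\label{eq:swap}
 \|\sqrt X\,Y\sqrt X\|=\|\sqrt Y\,X\sqrt Y\|,
\end{equation}
since both sides equal $\|\sqrt X\sqrt Y\|^2$.

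\begin{lemma}\label{lem:small}
For each $W\in\Gr_2(n,k)$, let $\{C_z^W\}_z$ be a POVM on $\mcH_C$, and set
\begin{equation}\label{eq:P}
 P=\E_W\sum_{x,z}\proj{W_{x,z}}\otimes C_z^W .
\end{equation}
Then $\sqrt P\,\Pi_S\sqrt P\le\delta\,\Id$ for every $S\subseteq\F_2^n$ of size $2^k$.
\end{lemma}

\begin{proof}
Summing \eqref{eq:entry} over $x$ shows that the $(u,v)$ block of $P$ is
\[
 P_{uv}=2^{-k}\,\E_W\Bigl[\one[u+v\in W]\sum_z(-1)^{z\cdot(u+v)}C_z^W\Bigr].
\]
The inner sum lies between $-\Id$ and $\Id$. Hence $\|P_{uu}\|\le2^{-k}$, and $\|P_{uv}\|\le2^{-n}$ for $u\ne v$ by \eqref{eq:member}. For a unit vector $\ket\phi=\sum_{u\in S}\ket u\ket{\phi_u}$, Cauchy--Schwarz now gives
\[
 \bra\phi P\ket\phi\le 2^{-k}+2^{-n}\Bigl(\sum_{u\in S}\|\phi_u\|\Bigr)^2\le 2^{-k}+2^{-n}|S|.
\]
Thus $\|\Pi_SP\,\Pi_S\|\le\delta$, and \eqref{eq:swap} yields the claim.
\end{proof}

\section{Game Definition}\label{sec:def}
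A strategy for the $(n,k)$ Coset Monogamy Game \cite{SS} consists of a quantum channel $\Phi$ from $\mcH_A$ to $\mcH_B\otimes\mcH_C$ and, for each $W\in\Gr_2(n,k)$, POVMs $\{B_x^W\}_x$ on $\mcH_B$ and $\{C_z^W\}_z$ on $\mcH_C$. The spaces $\mcH_B$ and $\mcH_C$ may have any finite dimensions. The game has three steps.
\begin{enumerate}
 \item Alice draws $W$, $x$, and $z$ uniformly and feeds $\ket{W_{x,z}}$ into $\Phi$. Bob receives $\mcH_B$, and Charlie receives $\mcH_C$.
 \item Alice reveals $W$.
 \item Each player applies his POVM for $W$. They win if Bob obtains $x$ and Charlie obtains $z$.
\end{enumerate}
The strategy thus wins with probability
\[
 p_{win}=\E_W\,2^{-n}\sum_{x,z}\Tr\bigl[(B_x^W\otimes C_z^W)\,\Phi(\proj{W_{x,z}})\bigr].
\]
Let $p_{k,n}$ be the supremum of $p_{win}$ over all strategies. The winning rate at $R\in[0,1]$ is
\[
 \omega(R)=\limsup_{n\to\infty}\,(p_{\lfloor nR\rfloor,n})^{1/n}.
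\]

\section{A Short Proof of the Upper Bound}\label{sec:thm}
The second assertion below is \cite[Theorem 1]{SS}.

\begin{theorem}\label{thm:main}
For all $0\le k\le n$,
\[
 p_{k,n}\le\sqrt{2^{-k}+2^{k-n}}.
\]
Consequently, $\omega(R)\le2^{-R^*/2}$ for every $R\in[0,1]$, where $R^*=\min\{R,1-R\}$.
\end{theorem}

\begin{proof}
Fix a strategy, let $\rho=2^{-n}\sum_{u,v}\ket u\bra v\otimes\Phi(\ket u\bra v)$ be the Choi state of $\Phi$, and set
\[
 M=\E_W\sum_{x,z}\proj{W_{x,z}}\otimes B_x^W\otimes C_z^W .
\]
Coset states have real amplitudes, so $p_{win}=\Tr[M\rho]\le\|M\|$.

Replacing each $B_x^W$ by $\Id$ gives $M\le P$, with $P$ as in \eqref{eq:P}. Replacing each $C_z^W$ by $\Id$ instead gives, by \eqref{eq:coset},
\[
 M\le Q:=\E_W\sum_x\Pi_{x+W}\otimes B_x^W .
\]
Since $P$ does not act on $\mcH_B$ and $\sum_xB_x^W=\Id$, Lemma~\ref{lem:small} implies
\begin{equation}\label{eq:PQP}
 \sqrt P\,Q\sqrt P=\E_W\sum_x\bigl(\sqrt P\,\Pi_{x+W}\sqrt P\bigr)\otimes B_x^W\le\delta\,\Id .
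\end{equation}
Using $M\le P$, then \eqref{eq:swap}, and then $M\le Q$, we conclude that
\begin{align*}
 \|M\|^2\le\|\sqrt M\,P\sqrt M\|&=\|\sqrt P\,M\sqrt P\|\\
 &\le\|\sqrt P\,Q\sqrt P\|\le\delta .
\end{align*}
Hence $p_{k,n}\le\sqrt\delta\le\sqrt2\cdot2^{-k^*/2}$. For $k=\lfloor nR\rfloor$ we have $k^*/n\to R^*$, and taking $n$th roots finishes the proof.
\end{proof}

The distribution of $W$ entered only through the inequality in \eqref{eq:member}, so the same bound holds for every distribution on $\Gr_2(n,k)$ that satisfies it. The constant $\sqrt2$ in front of $2^{-k^*/2}$ compares with about $3.06$ in the final estimate of \cite{SS}. The unevaluated sum in \cite{SS}, and the bound $2^{-n/4}+2^{-n/2}$ of \cite{BT} for $k=n/2$, can be smaller than $\sqrt\delta$, though by a factor of at most $\sqrt2$.

\section{The Exact Winning Rate}\label{sec:exact}
The inequalities $M\le P$ and $M\le Q$ also determine the rate, at the price of a less elementary argument. Logarithms are in base $2$. We write $H(\cdot|\cdot)$ for conditional von Neumann entropy and $D(\cdot\|\cdot)$ for relative entropy. We use three standard results, all found in \cite{Watrous}:
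\begin{itemize}
 \item Strong subadditivity: $H(XY|Z)\le H(X|Z)+H(Y|Z)$ for every state on $XYZ$.
 \item Data processing: applying the same measurement to two states does not increase their relative entropy.
 \item Semidefinite duality: if a semidefinite program and its dual are both strictly feasible, their optimal values are equal and attained.
\end{itemize}

The next lemma says that, apart from a small multiple of the identity, a player's averaged measurement behaves like a list of at most $n$ guesses for a whole string. Its proof builds $W$ one dimension at a time. This idea is taken from the analysis of classical linear hashing by Jaber, Kumar, and Zuckerman \cite{JKZ}, with conditional entropy in place of their potential function. Operator lists and semidefinite duality are also combined in \cite{BT}, in an application to key distribution.

For $u\in\F_2^n$, let $B_u^W$ denote the POVM element of the coset $u+W$.

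\begin{lemma}\label{lem:list}
For each $W\in\Gr_2(n,k)$, let $\{B_x^W\}_x$ be a POVM on $\mcH_B$, and put $\bar B_u=\E_WB_u^W$. Then there are operators $F_u\ge0$, indexed by $u\in\F_2^n$, such that
\[
 \bar B_u\le F_u+2^{k-n+1}\,\Id,\qquad \sum_uF_u\le n\,\Id .
\]
\end{lemma}

\begin{proof}
Consider minimizing $t$ subject to $F_u\ge0$, $F_u\ge\bar B_u-2^{k-n+1}\Id$, and $\sum_uF_u\le t\,\Id$. The dual program maximizes
\begin{equation}\label{eq:dual}
 \sum_u\Tr\bigl[\tau_u(\bar B_u-2^{k-n+1}\Id)\bigr]
\end{equation}
over density matrices $\sigma$ and operators $0\le\tau_u\le\sigma$. Both programs are strictly feasible. It therefore suffices to fix $\sigma$ and the $\tau_u$ and to bound \eqref{eq:dual} by $n$.

Draw $W$ uniformly, and then a chain $W=W_k\supset\dots\supset W_0=\{0\}$ in which $W_j$ is a uniformly random hyperplane of $W_{j+1}$. Given the chain, let a classical register $U$ and a quantum register $E$ be in the state
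\[
 2^{-k}\sum_u\proj u\otimes\sqrt\sigma\,B_u^W\sqrt\sigma .
\]
Define the cosets $L_j=U+W_j$ and their entropy deficits
\[
 d_j=n-j-H(L_j|W_jE),\qquad 0\le j\le k .
\]
For $j<k$, let $L_j'=L_{j+1}\setminus L_j$, which is another coset of $W_j$. We make three observations.
\begin{enumerate}
 \item The chain is uniformly distributed, and $E$ has state $\sigma$ for every chain. So $H(W_{j+1}|W_jE)=\log(2^{n-j}-1)$.
 \item Given $W_{j+1}$, the hyperplane $W_j$ is independent of $UE$. So $H(L_{j+1}|W_{j+1}W_jE)=n-j-1-d_{j+1}$.
 \item Given the chain, translating $U$ by a vector of $W_{j+1}\setminus W_j$ preserves the state and exchanges $L_j$ with $L_j'$. So $H(L_j|L_{j+1}W_{j+1}W_jE)=1$ and $H(L_j'|W_jE)=H(L_j|W_jE)$.
\end{enumerate}
The pair $(L_j,L_j')$ and the triple $(W_{j+1},L_{j+1},L_j)$ determine each other. By the chain rule,
\[
 H(L_jL_j'|W_jE)=\log(2^{n-j}-1)+n-j-d_{j+1}.
\]
By strong subadditivity, the left side is at most $2(n-j-d_j)$. Since $-\log(1-s)\le2s$ for $0\le s\le\frac12$, it follows that
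\[
 2d_j\le d_{j+1}-\log(1-2^{j-n})\le d_{j+1}+2^{j-n+1}.
\]
Divide by $2^{j+1}$ and sum over $0\le j<k$. As $L_k$ is classical, $d_k\le n-k$, and we obtain
\begin{equation}\label{eq:deficit}
 d_0\le2^{-k}(n-k)+k\,2^{-n}\le n\,2^{-k}.
\end{equation}

If $\xi$ is the state of $UE$ averaged over the chain, then $d_0=n-H(U|E)=D(\xi\,\|\,2^{-n}\Id\otimes\sigma)$. Write $\tau_u=\sqrt\sigma\,T_u\sqrt\sigma$ with $0\le T_u\le\Id$. The test $\sum_u\proj u\otimes T_u$ accepts these two states with probabilities
\[
 a=2^{-k}\sum_u\Tr[\tau_u\bar B_u],\qquad b=2^{-n}\sum_u\Tr\tau_u ,
\]
respectively. Identifying a probability with its Bernoulli distribution, data processing gives
\[
 d_0\ge D(a\|b)=D\bigl(a\big\|\tfrac{2b}{1+b}\bigr)+a-\log(1+b)\ge a-2b .
\]
The quantity \eqref{eq:dual} equals $2^k(a-2b)$, which is at most $n$ by \eqref{eq:deficit}.
\end{proof}

\begin{theorem}\label{thm:exact}
For all $0\le k\le n$,
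\[
 2^{-\min\{k,n-k\}}\le p_{k,n}\le2\bigl(2^{-k}+2^{k-n}+n\,2^{-n/2}\bigr).
\]
Consequently, $\omega(R)=2^{-R^*}$ for every $R\in[0,1]$.
\end{theorem}

\begin{proof}
If one player receives the whole state, he can answer correctly while the other guesses at random. The two such strategies win with probabilities $2^{-k}$ and $2^{k-n}$, which proves the lower bound.

For the upper bound, take $M$, $P$, and $Q$ from the proof of Theorem~\ref{thm:main}, and let $\ket{\hat v}=2^{-n/2}\sum_u(-1)^{u\cdot v}\ket u$. Comparing entries by means of \eqref{eq:entry} gives $\sum_x\proj{W_{x,z}}=\sum_{v\in z+W^\perp}\proj{\hat v}$. Hence
\[
 Q=\sum_u\proj u\otimes\bar B_u,\qquad P=\sum_v\proj{\hat v}\otimes\bar C_v,
\]
where $\bar C_v$ is the average of Charlie's POVM element for the coset $v+W^\perp$. Lemma~\ref{lem:list} supplies operators $F_u$ for Bob. Since $W^\perp$ is uniform in $\Gr_2(n,n-k)$, it also supplies operators $G_v$ for Charlie. With $F=\sum_u\proj u\otimes F_u$ and $G=\sum_v\proj{\hat v}\otimes G_v$, we have
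\begin{equation}\label{eq:FG}
 M\le F+2^{k-n+1}\,\Id,\qquad M\le G+2^{1-k}\,\Id .
\end{equation}

Put $\eta=n2^{-n/2}$. In the computational basis, each diagonal block of $G$ equals $2^{-n}\sum_vG_v\le n2^{-n}\Id$. By \eqref{eq:swap}, $\sqrt G\,\Pi_{\{u\}}\sqrt G\le n2^{-n}\Id$. As in \eqref{eq:PQP},
\[
 \sqrt G\,F\sqrt G=\sum_u\bigl(\sqrt G\,\Pi_{\{u\}}\sqrt G\bigr)\otimes F_u\le\eta^2\,\Id .
\]
Let $\Gamma$ project onto the eigenspaces of $F$ with eigenvalue greater than $\eta$, and let $\Gamma'=\Id-\Gamma$. Then $\|\Gamma'F\Gamma'\|\le\eta$. Moreover $\Gamma\le F/\eta$, so $\|\Gamma G\Gamma\|=\|\sqrt G\,\Gamma\sqrt G\|\le\eta$. By \eqref{eq:swap} and \eqref{eq:FG},
\begin{align*}
 \|M\|&\le\|\sqrt M\,\Gamma\sqrt M\|+\|\sqrt M\,\Gamma'\sqrt M\|\\
 &=\|\Gamma M\Gamma\|+\|\Gamma'M\Gamma'\|\\
 &\le(\eta+2^{1-k})+(\eta+2^{k-n+1}),
\end{align*}
which is the upper bound. Since $k^*\le n/2$, we have $2^{-k^*}\le p_{k,n}\le(2n+4)2^{-k^*}$, and the rate follows by taking $n$th roots.
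\end{proof}

\section{Conclusion}
The bound $\omega(R)\le2^{-R^*/2}$ of Schleppy and Soljanin follows from one estimate on the blocks of Charlie's averaged test, together with the fact that Bob's POVM elements sum to the identity. Averaging first removes the need to compare two subspaces, and with it the combinatorics of the Grassmannian.

As noted in \cite{SS}, their overlap estimate and the permutation inequality cannot give a better exponent. The averaged tests can: with the entropy argument of Section~\ref{sec:exact}, they give $\omega(R)=2^{-R^*}$. Handing the whole state to one player is therefore optimal within a factor of $2n+4$. We do not know whether this factor can be replaced by a constant when $k$ is close to $n/2$.

\begin{thebibliography}{9}

\bibitem{TFKW}
M.~Tomamichel, S.~Fehr, J.~Kaniewski, and S.~Wehner, ``A monogamy-of-entanglement game with applications to device-independent quantum cryptography,'' \emph{New Journal of Physics}, vol.~15, no.~10, p.~103002, 2013.

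\bibitem{CLLZ}
A.~Coladangelo, J.~Liu, Q.~Liu, and M.~Zhandry, ``Hidden cosets and applications to unclonable cryptography,'' in \emph{Advances in Cryptology -- CRYPTO 2021}, Part I. Springer, 2021, pp.~556--584.

\bibitem{CV}
E.~Culf and T.~Vidick, ``A monogamy-of-entanglement game for subspace coset states,'' \emph{Quantum}, vol.~6, p.~791, 2022.

\bibitem{SS}
M.~Schleppy and E.~Soljanin, ``Winning rates of $(n,k)$ coset monogamy games,'' arXiv:2501.17736, 2025.

\bibitem{BT}
S.~Beigi and M.~Tomamichel, ``Norm bounds on sums of positive operators with applications to monogamy games and quantum key distribution,'' arXiv:2611.05943, 2026.

\bibitem{ARS}
P.~Ananth, S.~Ragavan, and A.~Sahai, ``Unconditional unclonable encryption,'' arXiv:2607.21551, 2026.

\bibitem{BCG}
A.~Behera, A.~Cakan, and V.~Goyal, ``Decisional monogamy-of-entanglement for coset states and applications to unclonable cryptography with correlated challenges,'' arXiv:2608.18841, 2026.

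\bibitem{Watrous}
J.~Watrous, \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.

\bibitem{JKZ}
M.~Jaber, V.~M. Kumar, and D.~Zuckerman, ``Linear hashing is optimal,'' arXiv:2505.14061, 2025.

\end{thebibliography}
\end{document}
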